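# On Clustering to Minimize the Sum of Diameters: Tight Approximation Thresholds for $\ell_p$ and Other Product-Closed Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of partitioning $n$ points into at most $k$ clusters of minimum total diameter. For points in $\ell_p$, with $p$ fixed and with $k$ and the dimension part of the input, we show that the approximation threshold is exactly $J_p=\max\{2^{1/p},2^{1-1/p}\}$. Every larger ratio is attainable in polynomial time, and no smaller ratio is unless P = NP. In particular, the Euclidean threshold is $\sqrt2$. The lower bound relies on a 2026 preprint proving that Min-UnCut is NP-hard to approximate within any constant. More generally, for every class of metrics closed under subspaces, scaling and $\ell_q$-products, we identify a geometric constant above which approximation takes quasi-polynomial time and below which it is NP-hard. The same algorithm is a polynomial time approximation scheme for planar and minor-free graph metrics.

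**Keywords** Clustering · Sum of diameters · Approximation algorithm · Hardness of approximation

## 1 Introduction

Two natural measures of a cluster are its radius and its diameter, and for either one we may ask for $k$ clusters of least total size. The two sums are within a factor of two of each other, yet the problems behave differently. Gibson et al. [15] showed that the sum of radii has a quasi-polynomial time approximation scheme in every metric. Doddi et al. [12] had shown that the sum of diameters cannot be approximated within a factor smaller than 2 unless P = NP. The instances behind this lower bound encode an arbitrary graph in their distances. Vectors, strings and road networks have much more geometry than that, and in this paper we determine how much the geometry helps.

Let $(P,d)$ be a metric on $n$ points. We write $B(u,r)$ for the set of points of $P$ within distance $r$ of $u$, and $\operatorname{diam}(X)$ for the largest distance within $X\subseteq P$. A *$k$-clustering* is a partition of $P$ into at most $k$ nonempty sets, and its *cost* is the sum of their diameters. We consider the *sum of diameters* problem:

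> Given $(P,d)$ and an integer $k>0$, find a $k$-clustering of minimum cost.

We denote this minimum by OPT. A close relative is the *minimum diameter subset* problem, which asks for a prescribed number of points whose diameter is least. Exponents $p$ and $q$ are always fixed rationals that are at least 1, or $\infty$. Irrational distances are assumed to be available to any required precision.

Charikar and Panigrahy [10] gave the first constant factor approximation for the sum of diameters. Recently the scheme of [15] was improved to a polynomial time approximation scheme (PTAS) for the sum of radii [23], also with outliers [24]. This gives ratio $2+\epsilon$ for the sum of diameters and settles the general metric case. Approximation schemes for the sum of diameters are known in the Euclidean plane [7], in doubling metrics [6], and in time exponential in $k$ [16]. For planar and minor-free graph metrics, the scheme of [6] concerns radii.

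High-dimensional spaces are less well understood. For the Euclidean minimum diameter subset problem, Afshani and Hatami [2] gave ratio $\sqrt2+\epsilon$ and proved hardness below $\sqrt{4/3}$. For minimizing the largest diameter among three clusters, Fleischmann et al. [14] proved hardness factors of $1.304$ in $\ell_2$ and $1.5$ in $\ell_1$. To our knowledge, no tight bound for the sum of diameters was known in $\ell_p$ for any finite $p$.

### Our Results

Our main result is that, when $k$ and the dimension are part of the input, the approximation threshold of the sum of diameters in $\ell_p$ is

$$J_p=\max\{2^{1/p},\,2^{1-1/p}\}.$$

Ratio $J_p+\epsilon$ is attainable in polynomial time from the interpoint distances alone (Theorem 5). Ratio $J_p-\epsilon$ is not attainable unless P = NP, even when the coordinates are given and lie in $\{-1,0,1\}$ (Theorem 10). Thus the threshold is $\sqrt2$ in Euclidean space and 2 in the Hamming cube. Both bounds also hold for the minimum diameter subset problem, which closes the gap left in [2].

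The hard instances have constant aspect ratio, that is, a constant ratio between the largest and smallest interpoint distances. On such instances the algorithm of [15] minimizes the sum of radii exactly in quasi-polynomial time.

Our second result explains where the constant comes from. A *cross* is a collection of pairs of points in which each point is far from its partner and close to all the others, as in a cross-polytope. Consider any class of metrics closed under subspaces, scaling and $\ell_q$-products. Let $\kappa$ be the supremum of the ratios of far to close for which the class has arbitrarily large crosses. Then ratio $\kappa+\epsilon$ is attainable in $n^{O(\log n)}$ time, and ratio $\kappa-\epsilon$ is NP-hard (Theorem 13). In this generality our algorithm is only quasi-polynomial.

The same algorithm attains ratio $\sqrt2+\epsilon$ in polynomial time in all complete CAT(0) spaces. It is also a PTAS for metrics induced by weighted graphs that exclude a fixed minor (Theorem 5).

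We use two recent results, both currently preprints, as black boxes.

**(A)** *Sum of radii with outliers* [24]. Given an $N$-point metric, integers $k$ and $m$, and $0<\epsilon<1$, a deterministic algorithm finds at most $k$ balls, centered at input points, that leave at most $m$ points uncovered. The sum of their radii is at most $1+\epsilon$ times the minimum. The running time is $N^{O(\log(2/\epsilon))}$, up to a factor polynomial in the input length.

**(B)** *Min-UnCut* [21]. In this problem one labels the vertices of a graph by $\pm$ so as to minimize the number of *uncut* edges, those whose ends have the same label. For every fixed $C>1$, it is NP-hard to approximate within a factor $C$, even on simple unweighted graphs.

Statement (B) was previously known under the Unique Games Conjecture [17]. Our reduction does not depend on it: it turns any algorithm that beats the threshold into a constant factor approximation for Min-UnCut.

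Section 2 gives an algorithm for arbitrary metrics whose running time depends on a parameter that we call the rank. Section 3 bounds the rank in the spaces named above. Section 4 proves the lower bound for $\ell_p$, and Sect. 5 treats classes closed under products. Section 6 lists some open questions.

## 2 Algorithm for General Metrics

A ball is described by two points, whereas a metric can have exponentially many maximal sets of a given diameter. We therefore look for a short list of sets such that every possible cluster lies in a listed set whose diameter is at most $\tau$ times its own. We then turn the listed sets into balls.

Fix $\tau\ge1$ and a scale $r>0$. Call a pair $\{u,v\}$ *far* if $d(u,v)>\tau r$. For $S\subseteq P$ let $S_u=S\cap B(u,r)$. We define $\operatorname{rank}_r(S)$ recursively. It is 0 if $S$ contains no far pair, and otherwise

$$\operatorname{rank}_r(S)=1+\max_{\{u,v\}\subseteq S\text{ far}}\ \min\{\operatorname{rank}_r(S_u),\operatorname{rank}_r(S_v)\}.$$

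The recursion terminates because $v\notin S_u$ and $u\notin S_v$. An induction on $|S|$ shows that $S'\subseteq S$ implies $\operatorname{rank}_r(S')\le\operatorname{rank}_r(S)$. The *$\tau$-rank* of $P$ is the maximum of $\operatorname{rank}_r(P)$ over all $r>0$. This definition and the following procedure adapt Littlestone's mistake trees and his standard optimal algorithm [19].

**Algorithm 1** `Candidates`$(S)$

```
Require: A subset S of P; the parameters τ and r are fixed.
If S contains no far pair, output S and return.
Choose a far pair {u,v} in S, named so that rank_r(S_u) < rank_r(S).
Call Candidates(S \ {u}).
Call Candidates(S_u).
```

The definition of rank guarantees that one end of any far pair can serve as $u$.

**Lemma 1** *If $P$ has $\tau$-rank $h$, then in $n^{O(h+1)}$ time we can compute a family $\mathcal Z$ of at most $(n+1)^{h+2}$ subsets of $P$ with the following property. Every $X\subseteq P$ with $|X|\ge2$ is contained in some $Z\in\mathcal Z$ with $\operatorname{diam}(Z)\le\tau\operatorname{diam}(X)$.*

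*Proof* Run `Candidates`$(P)$ with $r$ equal to each interpoint distance, and collect the outputs that have at least two points. Every output at scale $r$ has diameter at most $\tau r$.

Let $r=\operatorname{diam}(X)$, and consider a call with $X\subseteq S$ that does not return at once. If $u\notin X$ then $X\subseteq S\setminus\{u\}$, and if $u\in X$ then $X\subseteq S_u$. Hence some output contains $X$.

Both recursive calls shrink $S$, so the depth is at most $n$. The first call does not increase the rank and the second decreases it. A path in the recursion tree therefore takes the second call at most $h$ times, and there are at most $(n+1)^h$ leaves. Finally, the definition of rank lets us test whether $\operatorname{rank}_r(S)\ge j$ in $n^{O(j)}$ time, and we need only $j\le h+1$. □

### The Reduction to Covering by Balls

We may assume that $k<n$. Then $\mathrm{OPT}\ge\eta$, where $\eta$ is the smallest interpoint distance. Let $0<\epsilon<1$, $m=|\mathcal Z|$ and $\gamma=\epsilon\eta/(6k)$.

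We build a weighted graph, starting from the complete graph on $P$ with lengths $d$. For each $Z\in\mathcal Z$, add a *hub* $c_Z$, joined to every point of $Z$ by an edge of length $\operatorname{diam}(Z)/2$. To each $x\in P$, attach $m$ new leaves by edges of length $\gamma$. Passing through $c_Z$ between two points of $Z$ costs $\operatorname{diam}(Z)$, so the shortest path metric of this graph agrees with $d$ on $P$. We apply (A) to this metric with $k$ balls and $m$ outliers.

**Lemma 2** *The balls returned yield a $k$-clustering of $P$ of cost at most $(1+2\epsilon)\tau\cdot\mathrm{OPT}$.*

*Proof* Consider an optimal $k$-clustering. For a singleton cluster $\{x\}$, take the ball of radius $\gamma$ around $x$. For any other cluster, take the set $Z$ given by Lemma 1 and the ball of radius $\operatorname{diam}(Z)/2+\gamma$ around $c_Z$. These balls cover $P$ and all the leaves, so they miss at most the $m$ hubs. The radii returned by (A) thus sum to at most $(1+\epsilon)(\tau\,\mathrm{OPT}/2+k\gamma)$.

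A point $x\in P$ and its leaves make up $m+1$ points, so some returned ball covers one of them. Assign $x$ to such a ball. The points assigned to a ball of radius $R$ have diameter at most $2R+2\gamma$. The total cost is at most

$$(1+\epsilon)\tau\,\mathrm{OPT}+6k\gamma\le(1+2\epsilon)\tau\,\mathrm{OPT}.\qquad\square$$

**Precision** Suppose $d\le d'\le(1+\delta)d$. At any scale, a pair that is far for $d'$ and $(1+\delta)\tau$ is far for $d$ and $\tau$. Also, the balls of $d'$ lie inside those of $d$. By induction, the $(1+\delta)\tau$-rank under $d'$ is at most the $\tau$-rank under $d$. We may therefore round irrational distances upward and take the shortest path closure, at an arbitrarily small loss in the ratio.

**Running Time** The graph has $n^{O(h+1)}$ vertices. Replacing $\epsilon$ by $\epsilon/2$, and suppressing factors polynomial in the input length, we obtain the following.

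**Theorem 3** *Given a metric $(P,d)$, an integer $k$, and rationals $\tau\ge1$ and $0<\epsilon<1$, a deterministic algorithm finds a $k$-clustering of cost at most $(1+\epsilon)\tau\cdot\mathrm{OPT}$ in $n^{O((h+1)\log(2/\epsilon))}$ time, where $h$ is the $\tau$-rank of $P$.*

For the minimum diameter subset problem, Lemma 1 alone gives ratio $\tau$. Among the members of $\mathcal Z$ that have enough points, we take one of least diameter.

## 3 Approximation in Polynomial Time

We now show that in several classes of metrics the rank is bounded independently of $n$. The ambient space enters only the analysis, and the algorithm never needs to find an embedding.

Let $s\ge2$. We consider metric spaces $Y$ with the following two properties.

(a) For all $a,b\in Y$ there is a point $c\in Y$ such that, for every $x\in Y$,
$$d(x,c)^s+\bigl(d(a,b)/2\bigr)^s\le\max\{d(x,a),d(x,b)\}^s.$$

(b) Every finite nonempty $X\subseteq Y$ has a smallest enclosing ball in $Y$, and its radius is at most $2^{-1/s}\operatorname{diam}(X)$.

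For $1<p<\infty$, the space $L_p$ contains $\ell_p$ isometrically and has both properties with $s=\max\{p,p/(p-1)\}$. Property (a), with $c=(a+b)/2$, follows from Clarkson's inequalities [11]. Property (b) is Jung's theorem for $L_p$ [22]. Note that $2^{1-1/s}=J_p$. Complete CAT(0) spaces have both properties with $s=2$ [9, 18].

The next proof follows the core-set argument of Bădoiu and Clarkson [4].

**Lemma 4** *If $P$ is a finite subset of a space satisfying* (a) *and* (b)*, and $\tau\ge2^{1-1/s}+\epsilon$, then the $\tau$-rank of $P$ is at most $1+(4/\epsilon)^s$.*

*Proof* Let $\operatorname{rank}_r(P)=h\ge1$. We construct points $x_1,\dots,x_h$ and sets $P=S^0\supseteq S^1\supseteq\dots\supseteq S^h$ with $\operatorname{rank}_r(S^i)\ge h-i$. Let $c_i$ and $R_i$ denote the center and radius of a smallest ball enclosing $x_1,\dots,x_i$.

At step $i$, take a far pair in $S^{i-1}$ that attains the maximum in the definition of rank. Let $x_i$ be an end of this pair that is farthest from $c_{i-1}$; for $i=1$, take either end. Put $S^i=S^{i-1}\cap B(x_i,r)$, which has rank at least $h-i$.

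The chosen points are pairwise within distance $r$, so $R_i\le2^{-1/s}r$ by (b). For $i\ge2$ the triangle inequality gives $d(x_i,c_{i-1})>\tau r/2$, and hence

$$d(c_{i-1},c_i)>\tau r/2-R_i\ge\epsilon r/2.$$

Each of $x_1,\dots,x_{i-1}$ is within distance $R_i$ of both $c_{i-1}$ and $c_i$. Applying (a) to these two centers gives

$$R_{i-1}^s\le R_i^s-(\epsilon r/4)^s.$$

Summing over $i$, we get $(h-1)(\epsilon r/4)^s\le R_h^s\le r^s$. □

For $p=1$ and $p=\infty$ we have $J_p=2$. Every metric has 2-rank at most 1, because $\operatorname{diam}(S_u)\le2r$.

For graph metrics, suppose that the $(1+\epsilon)$-rank is $h$. Choose the points $x_i$ as above, taking an arbitrary end of each far pair, and let $y_i$ be the other end. Then

$$d(x_i,y_i)>(1+\epsilon)r\ \text{ for all } i,\qquad d(x_i,y_j)\le r\ \text{ for } i<j.$$

The greatest possible length of such a sequence is the $\epsilon$-scatter dimension of Abbasi et al. [1]. Bourneuf and Pilipczuk [8] proved that in edge-weighted $H$-minor-free graphs it is bounded by a function of $H$ and $\epsilon$. Combining these bounds with Theorem 3 gives the following.

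**Theorem 5** *For every fixed $\epsilon>0$, the sum of diameters and minimum diameter subset problems have deterministic polynomial time algorithms that use only the interpoint distances and attain ratio*

1. *$J_p+\epsilon$ for subsets of $\ell_p$, for each fixed $p$ and in any dimension;*
2. *$\sqrt2+\epsilon$ for subsets of complete CAT(0) spaces;*
3. *$1+\epsilon$ for sets of vertices in edge-weighted graphs that exclude a fixed minor.*

## 4 Hardness of Approximation in $\ell_p$

We now show that the first ratio in Theorem 5 cannot be improved. Since Euclidean space is CAT(0), neither can the second.

For $1<\tau\le2$, a *regular cross of ratio $\tau$* consists of pairs of *opposite* points $z_v^+,z_v^-$, one pair for each $v$ in some index set. Opposite points are at distance $\tau$, and any other two distinct points are at distance 1. We use the same name for scaled copies. The *$\ell_q$-product* of finitely many metric spaces is their Cartesian product, with distance the $\ell_q$-norm of the vector of coordinatewise distances.

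A subset of a regular cross of diameter less than $\tau$ is just a partial labeling of the indices by signs. To express constraints between labels, we pass to a product of $t$ crosses. There we can walk from one index to another by changing one coordinate at a time. Each point of the walk is almost opposite to the negation of the next, so a set of small diameter must keep the same sign throughout, or else give up a point. The intended solution gives up $t-1$ points for a violated constraint, while any solution gives up at least one. We thus lose a constant factor, which (B) allows.

Fix an integer $t\ge3$, and let $G=(V,E)$ be a simple graph with at least one edge. Orient its edges arbitrarily. Put $N=(t-1)|E|$ and $M=4tN$, and let $G'$ consist of $M$ disjoint copies of $G$. Take a regular cross of ratio $\tau$ indexed by the vertices of $G'$, and form the $\ell_q$-product of $t$ copies of it.

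For each edge $e=(u,v)$ of $G'$, each $1\le j\le t-1$ and each sign $\sigma$, define

$$a(e,j,\sigma)=(\underbrace{z_u^{\sigma},\dots,z_u^{\sigma}}_{t-j},\ \underbrace{z_v^{-\sigma},\dots,z_v^{-\sigma}}_{j}).$$

These points are distinct, and they form our instance $P$. We call $\{a(e,j,+),a(e,j,-)\}$ a *link* of $e$. Each copy of $G$ contributes $N$ links, so $|P|=2MN$.

Two points *conflict* if they hold opposite points of the cross in at least $t-2$ coordinates. Let

$$\lambda=t^{1/q},\qquad\Lambda=\tau(t-2)^{1/q},$$

and note that $\Lambda\le2\lambda\le2t$. The definition of the product gives four facts.

1. Distinct points are at distance at least 1.
2. Points from different copies of $G$ are at distance exactly $\lambda$.
3. Points that are opposite in no coordinate are at distance at most $\lambda$.
4. Conflicting points are at distance at least $\Lambda$.

For an integer $b\ge0$, put $k_b=1+M(N+(t-1)b)$.

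**Claim 6** *If $G$ has a labeling with at most $b$ uncut edges, then $P$ has a subset of at least $M(N-(t-1)b)$ points with diameter at most $\lambda$. Consequently, $P$ has a $k_b$-clustering of cost at most $\lambda$.*

*Proof* Use the labeling $f$ in every copy. For each edge $e=(u,v)$ with $f(v)=-f(u)$, take the $t-1$ points $a(e,j,f(u))$. Every coordinate of every chosen point has the form $z_w^{f(w)}$, so fact 3 bounds the diameter. Making each remaining point a singleton gives at most $k_b$ clusters. □

**Claim 7** *Let $X$ be a set of points from one copy of $G$, no two of which conflict. Then we can compute a labeling of $G$ with at most $N-|X|$ uncut edges.*

*Proof* Give $v$ the label $\sigma$ if some point of $X$ has $z_v^\sigma$ in $t-1$ coordinates. Two points that prescribe different labels for $v$ would be opposite in at least $t-2$ coordinates, so this is well defined. Label the remaining vertices arbitrarily.

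The two points of a link conflict, so $X$ misses exactly $N-|X|$ links. It therefore suffices to show that an edge $e=(u,v)$ is cut whenever $X$ meets all of its links.

The points $a(e,j,\sigma)$ and $a(e,j+1,-\sigma)$ are opposite in $t-1$ coordinates, so they conflict. Hence $X$ uses the same sign $\sigma$ in every link of $e$. Now $a(e,1,\sigma)$ gives $u$ the label $\sigma$, and $a(e,t-1,\sigma)$ gives $v$ the label $-\sigma$. □

**Claim 8** *In any $k_b$-clustering of cost less than $\Lambda$, a cluster of largest diameter contains no conflicting points, and it contains at least $N-(t-1)b$ points from some copy of $G$.*

*Proof* Let $X$ be such a cluster. It contains no conflicting points, by fact 4. Since $\Lambda\le2\lambda$, every other cluster has diameter less than $\lambda$. By fact 2, each of these lies within one copy, and so has at most $2N$ points. By fact 1, fewer than $2t$ clusters have more than one point.

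Thus fewer than $(k_b-1)+4tN$ points lie outside $X$. Since $M=4tN$,

$$|X|>2MN-(k_b-1)-M=M\bigl(N-(t-1)b-1\bigr).$$

The claim follows by averaging over the $M$ copies. □

**Lemma 9** *Let $1\le\rho<\tau$, and choose $t\ge3$ with $\rho<\tau(1-2/t)^{1/q}$. A $\rho$-approximation for either the sum of diameters or the minimum diameter subset problem on the sets $P$ above yields a $(t-1)$-approximation for Min-UnCut, with polynomial overhead.*

*Proof* The choice of $t$ says that $\rho\lambda<\Lambda$. For each $b=0,\dots,|E|-1$, run the algorithm on $(P,k_b)$. Whenever the cost is less than $\Lambda$, extract a labeling by Claims 8 and 7. Return the best labeling found.

Let $b$ be the optimal value for $G$, which is less than $|E|$. Claim 6 shows that the cost returned for this $b$ is at most $\rho\lambda$. The labeling extracted from it has at most $(t-1)b$ uncut edges.

For the subset problem, ask for $M(N-(t-1)b)$ points instead. For the optimal $b$, the set returned has diameter less than $\Lambda$. We apply Claim 7 to the copy in which it has the most points. □

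It remains to find regular crosses of ratio $J_p$ in $\ell_p$.

For $p\ge2$, let $z_v^\pm=\pm e_v$, where the $e_v$ are the standard basis vectors. Opposite points are at distance 2 and all others at distance $2^{1/p}$, so the ratio is $2^{1-1/p}$.

For $p\le2$, let $z_v^\pm=\pm h_v$, where the $h_v$ are distinct rows of an $L\times L$ Hadamard matrix and $L$ is the least power of two that provides enough rows. Distinct rows agree in exactly half of their entries. Opposite points are thus at distance $2L^{1/p}$ and all others at distance $2(L/2)^{1/p}$, so the ratio is $2^{1/p}$.

With $q=p$, the product is obtained by concatenating vectors. The aspect ratio of $P$ is at most $2t$. Lemma 9 and (B) now give the following.

**Theorem 10** *Fix $p$ and $1\le\rho<J_p$. Unless P = NP, neither the sum of diameters problem nor the minimum diameter subset problem has a polynomial time $\rho$-approximation in $\ell_p$ when the dimension is part of the input. This holds even for point sets with coordinates in $\{-1,0,1\}$ and aspect ratio bounded in terms of $p$ and $\rho$.*

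For $p=1$ all coordinates are $\pm1$, so the theorem applies to the Hamming metric. For $p=2$, the derandomized Johnson–Lindenstrauss lemma [13] reduces the dimension to $O(\log n)$ with arbitrarily small constant distortion. The threshold is therefore already $\sqrt2$ in logarithmic dimension.

## 5 Classes Closed Under Products

Call a class $\mathcal M$ of finite metric spaces *product-closed* if it is closed under isometry, subspaces, scaling, and $\ell_q$-products for some fixed $q$. In this section we show that the algorithm and the reduction match for every such class.

A *$\tau$-cross of order $m$ at scale $r$* is a set of $m$ disjoint pairs of points. The two points of each pair must be at distance greater than $\tau r$, and points of different pairs must be at distance at most $r$. Let $\kappa(\mathcal M)$ be the supremum of those $\tau\ge1$ for which members of $\mathcal M$ contain $\tau$-crosses of every order, or 1 if there is no such $\tau$. By the triangle inequality, $\kappa(\mathcal M)\le2$.

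In graphs, excluding a large complement of a matching is known to bound the number of maximal cliques [5]. We need a version with a gap between close and far. It uses the halving argument that Alon et al. [3] applied to partial concept classes.

**Lemma 11** *If $P$ has $n\ge2$ points and no $\tau$-cross of order $m$, then its $\tau$-rank is at most $2m\log_2n$.*

*Proof* Fix $r$, and let $\psi(S)$ count the $\tau$-crosses at scale $r$ within $S$, including the empty one. Then $1\le\psi(S)\le n^{2m}$.

Let $\{u,v\}$ be a far pair in $S$. A cross that lies in both $S_u$ and $S_v$ contains neither $u$ nor $v$, and all its points are within distance $r$ of both. Adding the pair $\{u,v\}$ to it gives a cross in $S$ that lies in neither $S_u$ nor $S_v$. This map is injective, so

$$\psi(S_u)+\psi(S_v)\le\psi(S).$$

Applying this to a pair that attains the maximum in the definition of rank, we get $2^{\operatorname{rank}_r(S)}\le\psi(S)$ by induction on $|S|$. □

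For the lower bound, products let us make any cross regular.

**Lemma 12** *If $\mathcal M$ is product-closed and $1<\tau<\kappa(\mathcal M)$, then $\mathcal M$ contains every finite regular cross of ratio $\tau$.*

*Proof* Take a $\tau$-cross of order $m\ge2$ in a member of $\mathcal M$. Let $\Gamma$ be the group of permutations of its $2m$ points that preserve the pairing. Map each point $x$ to $(g(x))_{g\in\Gamma}$ in the $\ell_q$-product of $|\Gamma|$ copies of the cross.

The induced metric is invariant under $\Gamma$. The group is transitive on the pairs of partners, and also on the remaining pairs of distinct points. So the image is a regular cross. Partners are at distance more than $\tau r$ in every coordinate, and other points are at distance at most $r$ in every coordinate. Its ratio $\tau'$ therefore exceeds $\tau$.

To lower the ratio, note that $\mathcal M$ contains equilateral spaces of every size: take one point from each pair of a regular cross. Scale our regular cross so that its distances are $1$ and $\tau'$. Give its points one more coordinate, using distinct points of an equilateral space of side $w>0$. The result is a regular cross in $\mathcal M$ of ratio

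$$\|(\tau',w)\|_q\,\big/\,\|(1,w)\|_q.$$

This is continuous in $w$. It tends to $\tau'$ as $w\to0$ and to 1 as $w\to\infty$, so it equals $\tau$ for some $w$. □

Given $1\le\rho<\kappa(\mathcal M)$, choose a rational $\tau$ strictly between the two. By Lemma 12, the instances of Sect. 4 belong to $\mathcal M$. Their distances are determined by $G$, $t$, $\tau$ and $q$, so the reduction never has to construct the large product used in the lemma. Lemma 9 therefore applies.

In the other direction, for any $\tau>\kappa(\mathcal M)$ there is an $m$ such that no member of $\mathcal M$ has a $\tau$-cross of order $m$. Lemma 11 and Theorem 3 then apply.

**Theorem 13** *Let $\mathcal M$ be a fixed product-closed class. The following statements hold on $\mathcal M$ for both the sum of diameters and the minimum diameter subset problems.*

1. *For every fixed $\epsilon>0$, there is a deterministic $(\kappa(\mathcal M)+\epsilon)$-approximation that runs in $n^{O(\log n)}$ time.*
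2. *For every fixed $1\le\rho<\kappa(\mathcal M)$, there is no polynomial time $\rho$-approximation unless P = NP. There is no quasi-polynomial time one unless all of NP can be solved in quasi-polynomial time.*

As an example, consider finite sets of matrices under the Schatten $p$-norm, for $1<p<\infty$. Block diagonal matrices show that this class is product-closed, and diagonal matrices give $\kappa\ge J_p$.

Conversely, take a $\tau$-cross of order two at scale 1, and let $f$ and $g$ be half the differences of its two pairs. Then $\|f\|,\|g\|>\tau/2$ and $\|f\pm g\|\le1$. Clarkson's inequalities hold for these norms [20], so $\|f\|^s+\|g\|^s\le1$, with $s$ as in Sect. 3. This forces $\tau<J_p$. Hence $\kappa=J_p$ for this class as well.

## 6 Future Work

Theorem 13 leaves a gap in running time. We do not know whether ratio $\kappa(\mathcal M)+\epsilon$ is attainable in polynomial time for every product-closed class, as it is for $\ell_p$.

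Some closure assumption is needed for the lower bound. On subsets of a regular cross the problem is easy, because it never pays to use two clusters of positive diameter. It would be interesting to identify the threshold for the finite subsets of an arbitrary normed space, which need not form a product-closed class.

Finally, our reduction loses a factor that grows as the ratio approaches the threshold, which is why it needs the full strength of (B). We do not know whether the Euclidean bound of $\sqrt2$ can be derived from a weaker hardness result.
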